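# Two Agreeing Rewards Can Reduce Regret from √T to log T in Linear Quadratic Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Rewards that share an optimal policy are known to enlarge the gaps in regret bounds for bandits and tabular Markov decision processes. We show that with continuous actions they can change the regret rate itself. We consider linear systems with Gaussian noise and known, negative definite quadratic rewards. We study minimax regret in a small neighborhood of any stabilizable system whose optimal closed-loop matrix is invertible. For any number of agreeing rewards, we prove a dichotomy that is decided by a system of linear equations. If these have only the zero solution, an algorithm without exploration noise has regret $O(\log T)$. Otherwise the regret is $\Theta(\sqrt T)$, and we determine its leading constant up to a factor of two. With at least two state variables and a nonzero input matrix, every single reward has regret $\Theta(\sqrt T)$, while adding almost any second reward with the same optimal policy gives $\Theta(\log T)$. This can happen even when the two rewards have identical gaps. It requires state-action cross terms: without them, no number of rewards improves the $\sqrt T$ rate.

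## 1. Introduction

One task can usually be described by several rewards. Dann, Mansour & Mohri (2023) proposed giving all of them to the learner, along with the assurance that they agree on an optimal policy. They proved regret bounds in which each state-action pair is charged according to its largest gap under any reward.

Their work leaves open how large the advantage really is. Their comparison with single rewards is between upper bounds, on specially constructed examples. Moreover, the average of $m$ agreeing rewards retains a $1/m$ fraction of every largest gap. For two rewards, a gap-based analysis can therefore gain only a constant factor over averaging. Can a second reward accomplish something that no single reward can, on typical problems?

We answer this question for linear quadratic control, the basic model of reinforcement learning with continuous states and actions. Consider damping the vibrations of an unknown mechanical structure. One reward penalizes motion and control effort. A second reward also charges for the work done by the actuator. By conservation of energy, the two have the same optimal policy and even the same gaps, whatever the spring constants are. The second reward thus appears redundant. Yet either reward alone, or any mixture of them, has minimax regret of order $\sqrt T$, while the pair has regret $O(\log T)$.

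The explanation is identifiability. A learner that follows one linear policy cannot observe certain changes of the dynamics, although these changes move the optimal policy. It must pay for exploration to rule them out. With two rewards, such a change typically moves the two optimal policies in different ways. It would break their agreement, so the learner can rule it out for free.

Our results concern neighborhoods of a system with an invertible optimal closed-loop matrix, and negative definite rewards. Our main contributions are:

- We define *complementary* rewards by an explicit linear condition. For these, we give an algorithm without exploration noise whose regret is $O(\log T+T\varepsilon)$ under every reward. Here $\varepsilon$ measures disagreement and need not be known (Theorem 1).
- We show that the benefit is generic. If there are at least two state variables and the input matrix is nonzero, every single reward has minimax regret $\Theta(\sqrt T)$, and almost every second agreeing reward reduces it to $\Theta(\log T)$ (Theorem 2).
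- We settle all remaining collections of agreeing rewards. Their minimax regret lies asymptotically between $\gamma\sqrt T$ and $2\gamma\sqrt T$, for an explicit $\gamma>0$ (Theorem 3). The lower bound comes from a group of transformations of the dynamics that preserves agreement exactly.
- We show that rewards without state-action cross terms are never complementary when the input matrix is nonzero. A second such reward can still remove the state dimension from the leading constant (Section 5.1).

## 2. Related Work

The learning problem is due to Dann et al. (2023), who list function approximation as a future direction. Efroni et al. (2025) study objectives with a common minimizer in gradient-based optimization. Guan & Xu (2026) bound Pareto regret in bandits through the largest objective-wise gap. Chen & Zhang (2026) determine the cost of learning a separate policy for each of many rewards. We are not aware of earlier work on the regret of agreeing rewards in linear quadratic control.

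Regret for a single quadratic reward was studied by Abbasi-Yadkori & Szepesvári (2011). The obstruction to closed-loop identification goes back to Polderman (1986). Simchowitz & Foster (2020) turned it into a $\sqrt T$ lower bound. Ziemann & Sandberg (2022) sharpened that bound using the van Trees inequality (Gill & Levit, 1995). Sharp constants for the exploration trade-off are also considered in arXiv:2612.11287. We claim no novelty for the single-reward rate.

Prior knowledge can make polylogarithmic regret possible. Examples are a known system matrix (Cassel et al., 2020; Jedra & Proutiere, 2022), a known and possibly misspecified subspace (Lee et al., 2024), and a nonlinear family whose optimal policy is persistently exciting (Wang et al., 2025). The closest work is Liu (2026), who identifies controller identifiability as the boundary between logarithmic and square-root local minimax regret in structured families; see also Vignola et al. (2026).

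Our logarithmic upper bound follows the same principle, that the closed loop determines the controller. What is new is that agreement of rewards generically supplies this property, together with an exact description of when it fails and at what cost. Our model class is defined implicitly by Riccati equations, and we do not assume that it is a smooth family.

We use several classical ideas. These are the parametrization of all costs with a given optimal gain (Kalman, 1964), potential-based shaping (Ng et al., 1999), and estimation under equality constraints (Aitchison & Silvey, 1958). Transformations preserving an indefinite form are standard in Riccati theory (Hassibi et al., 1999). Van Trees inequalities on manifolds appear in Jupp (2010).

## 3. Setup and Notation

### 3.1. Linear Systems with Multiple Rewards

States are $x_t\in\mathbb R^n$, actions are $u_t\in\mathbb R^d$, and $z_t=(x_t,u_t)$. The unknown system $\theta=[A\ \ B]$ evolves as
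$$x_{t+1}=\theta z_t+w_t,\qquad z_0=0,$$
with independent $w_t\sim N(0,I)$. The learner chooses $u_t$ from the history, possibly at random. It knows $m$ rewards $\bar r^i(z)=-z^\top C_iz$ with $C_i\succ0$. Definiteness excludes the reward $-\|u-Kx\|^2$, which simply spells out the desired policy.

For a gain $K'\in\mathbb R^{d\times n}$, write
$$\Gamma(K')=\begin{bmatrix}I\\K'\end{bmatrix},\qquad L(K')=[-K'\ \ I].$$
The closed-loop matrix of the policy $u=K'x$ is $\theta\Gamma(K')$, and $L(K')\Gamma(K')=0$. Unmarked matrix norms are Frobenius norms.

We use the following standard fact (Lancaster & Rodman, 1995). For stabilizable $\theta$, there is a unique triple $P_i\succ0$, $G_i\succ0$, $K_i$ such that $\theta\Gamma(K_i)$ is stable and
$$C_i+\theta^\top P_i\theta-\operatorname{diag}(P_i,0)=L(K_i)^\top G_iL(K_i).\tag{1}$$
The triple is a smooth function of $\theta$ on the open set of stabilizable systems, and $K_i$ is the optimal gain for $\bar r^i$. The gap and the regret under reward $i$ are
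$$\Delta^i(x,u)=(u-K_ix)^\top G_i(u-K_ix),\qquad \mathrm{Reg}^i_\theta(T)=\mathbb E_\theta\sum_{t=1}^T\Delta^i(x_t,u_t).$$
By (1), this is the expected reward lost against the optimal policy when the final state is charged $x_{T+1}^\top P_ix_{T+1}$.

### 3.2. Agreement and Local Minimax Regret

Define
$$F(\theta)=\big(K_i(\theta)-K_1(\theta)\big)_{i=2}^m,\qquad \varepsilon(\theta)=\|F(\theta)\|^2.$$
The *agreement set* is $\mathcal A=\{\theta\text{ stabilizable}:F(\theta)=0\}$.

Fix $\theta^\star\in\mathcal A$. From now on, $A,B,P_i,G_i$ without arguments refer to $\theta^\star$. Let $K$ be the common optimal gain at $\theta^\star$, and put
$$L=L(K),\qquad M=A+BK,\qquad \Sigma=\sum_{j\ge0}M^j(M^j)^\top .$$

**Assumption 1.** The closed-loop matrix $M$ is invertible.

Let $U_\rho$ be the closed ball of radius $\rho$ around $\theta^\star$. The local minimax regret is
$$\mathrm{Reg}^\star(T,\rho)=\inf_{\text{learner}}\ \sup_{\theta\in\mathcal A\cap U_\rho}\mathrm{Reg}^1_\theta(T).$$
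The learner may thus rely on agreement, and on no other structure within the ball. For $m=1$, this is the usual local minimax regret. On $\mathcal A\cap U_\rho$, the regrets under different rewards are within constant factors of each other, so the choice of reward 1 does not affect rates.

The symbols $\lesssim$ and $\gtrsim$ hide positive constants that may depend on $\theta^\star$ and the rewards, but not on $T$.

## 4. Learning from Complementary Rewards

The perturbations of $\theta^\star$ that leave the closed loop under $K$ unchanged are exactly the matrices $EL$ with $E\in\mathbb R^{n\times d}$. They are invisible to the optimal policy, but they move the optimal gain. For rewards without cross terms, the following formula is in Simchowitz & Foster (2020).

**Lemma 1.** *The derivative of $K_i$ at $\theta^\star$ in the direction $EL$ is $-G_i^{-1}E^\top P_iM$.*

An invisible perturbation preserves agreement to first order only if this derivative is the same for all rewards. This motivates our central definition.

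**Definition 1.** The *blind space* of the rewards at $\theta^\star$ is
$$\mathcal E=\big\{E\in\mathbb R^{n\times d}:\ G_1^{-1}E^\top P_1=\dots=G_m^{-1}E^\top P_m\big\}.$$
The rewards are *complementary* if $\mathcal E=\{0\}$.

For two rewards, the defining equation is the Sylvester equation $E\,G_1^{-1}G_2=P_1^{-1}P_2\,E$. Hence
$$\text{two rewards are complementary}\iff G_1^{-1}G_2\text{ and }P_1^{-1}P_2\text{ have no common eigenvalue.}\tag{2}$$

Algorithm 1 plays greedily and estimates only the closed loop. It recovers the rest of the system from a linearization of the equation $F=0$.

> **Algorithm 1: Greedy Control with Agreeing Rewards**
>
> **Input:** rewards $C_1,\dots,C_m$ and a closed ball $U$ of systems with center $\theta_1$.
>
> **For** $k=1,2,\dots$:
> 1. Play $u_t=K_1(\theta_k)x_t$ for $N=2^k$ steps. Let $\Gamma_k=\Gamma(K_1(\theta_k))$.
> 2. With sums over these steps, set $\widehat M_k=(\sum x_{t+1}x_t^\top)(\sum x_tx_t^\top)^{-1}$ if $\sum x_tx_t^\top\succeq\frac N2I$. Otherwise set $\widehat M_k=0$.
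> 3. Solve the linear least-squares problem
> $$\delta_k=\arg\min_\delta\ \|(\theta_k+\delta)\Gamma_k-\widehat M_k\|^2+\|F(\theta_k)+F'(\theta_k)\delta\|^2 .$$
> 4. Let $\theta_{k+1}$ be the projection of $\theta_k+\delta_k$ onto $U$.

**Theorem 1.** *Suppose that Assumption 1 holds and the rewards are complementary. There is $\rho_1>0$ such that, for every closed ball $U\subseteq U_{\rho_1}$, every $\theta\in U$ and every $T\ge2$, Algorithm 1 satisfies*
$$\max_i\mathrm{Reg}^i_\theta(T)\lesssim\log T+T\varepsilon(\theta).$$
*Conversely, every learner has $\max_i\mathrm{Reg}^i_\theta(T)\gtrsim T\varepsilon(\theta)$ at every $\theta\in U_{\rho_1}$.*

The rewards need not agree exactly at the true system, and the algorithm does not know their disagreement. The initial ball can be obtained from a short probing phase.

**Corollary 1.** *Under the assumptions of Theorem 1, let the true system be $\theta^\star$. There is a learner that knows only the rewards, $T$ and a stabilizing gain, and injects noise for only $\lceil\log T\rceil$ steps, with the following guarantee. Conditionally on an event of probability $1-O((\log T)^{-1/2})$, its expected sum of gaps is $O(\log T)$ under every reward. The constants may also depend on the stabilizing gain.*

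We next compare with single rewards. Let $\mathcal C$ be the set of all $C\succ0$ whose optimal gain at $\theta^\star$ is $K$. These are all the rewards in our model that describe the same task. The set $\mathcal C$ is a relatively open convex cone in a linear space (Appendix A.3), and "almost every" refers to Lebesgue measure on that space.

**Theorem 2.** *Let $n\ge2$ and $B\ne0$, and let $C_1\succ0$ be any reward for which Assumption 1 holds at $\theta^\star$.*

1. *Every $C\in\mathcal C$, used alone, has $\mathrm{Reg}^\star(T,\rho)=\Theta(\sqrt T)$ for all sufficiently small $\rho$.*
2. *For almost every $C_2\in\mathcal C$, the pair $(C_1,C_2)$ has $\mathrm{Reg}^\star(T,\rho)=\Theta(\log T)$ for all sufficiently small $\rho$. Specifically, this holds whenever the pair is complementary and $P_2$ is not a multiple of $P_1$.*

The first statement covers every mixture of the two rewards. The logarithmic lower bound shows that the pair does not give away the optimal policy. The policy must still be learned, but on-policy data now suffice.

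### 4.1. Illustrative Examples

**Example 1 (Shaped rewards).** For symmetric matrices $\Phi_2,\dots,\Phi_m$, let
$$\bar r^i(z)=\bar r^1(z)+(\theta^\star z)^\top\Phi_i(\theta^\star z)-x^\top\Phi_ix,$$
and suppose that each $C_i\succ0$. The learner receives only these functions of $z$ and is not told how they were built.

Equation (1) holds with $P_i=P_1+\Phi_i$ and $G_i=G_1$. Here $P_i\succ0$ because $P_i-M^\top P_iM=\Gamma(K)^\top C_i\Gamma(K)\succ0$. All rewards therefore have identical gaps at $\theta^\star$, and taking the largest gap gains nothing. However,
$$\mathcal E=\{E:\Phi_iE=0\text{ for all }i\ge2\}.$$
The rewards are complementary exactly when $\bigcap_i\ker\Phi_i=\{0\}$. One nonsingular potential suffices, and singular potentials can combine.

**Example 2 (Conservation of energy).** Exact agreement can arise without the designer knowing the optimal policy. Consider a stabilizable, frictionless network of masses and springs with total energy $x^\top\Phi x$, where $\Phi\succ0$. In each step, an impulse $u$ is applied to a body of unit mass whose velocity $y$ is a coordinate of $x$. The network then moves freely, and noise is added. Take
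$$\bar r^1=-\|x\|^2-u^2,\qquad \bar r^2=\bar r^1-\beta\,(uy+u^2/2),$$
with $\beta>0$ small enough that $C_2\succ0$.

The work $uy+u^2/2$ equals the change in energy before the noise. This is therefore Example 1 with $\Phi_2=-\beta\Phi$, although writing down $\bar r^2$ requires no knowledge of the springs or the other masses. The flow map $A$ is invertible, so $M$ is invertible by (3) below. The pair is complementary.

The gain comes from the designer's knowledge of a physical law. The second reward conveys that knowledge to a learner that knows nothing about mechanics.

### 4.2. Can the Learner Avoid Trusting the Agreement?

One might hope for logarithmic regret when the rewards agree and $\sqrt T$ regret under reward 1 when they do not. Dann et al. (2023) found a barrier of this kind in bandits. A standard two-point argument gives one here.

**Proposition 1.** *Under Assumption 1, for every small $\rho>0$ there is $c>0$ such that, for all large $T$, every learner satisfies*
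$$\big(1+\mathrm{Reg}^1_{\theta^\star}(T)\big)\cdot\sup_{\theta\in U_\rho}\mathrm{Reg}^1_\theta(T)\ge cT.$$

In particular, a learner with the usual $O(\sqrt T)$ guarantee on $U_\rho$ pays $\Omega(\sqrt T)$ at $\theta^\star$ itself. For complementary rewards, Algorithm 1 pays $O(\log T)$ on that same system.

## 5. Minimax Regret for Arbitrary Agreeing Rewards

We now turn to rewards with a nonzero blind space. Put
$$\mathcal DE=-G_1^{-1}E^\top P_1M,\qquad \|Y\|_\star^2=\operatorname{tr}(G_1Y\Sigma Y^\top).$$
To leading order, $\|\mathcal DE\|_\star^2$ is the regret per step caused by an undetected perturbation $EL$.

Exploration with total action covariance $W\succ0$ provides information according to the inner product $\langle E,E'\rangle_W=\operatorname{tr}(EWE'^\top)$. Let $(E_j)$ be a basis of $\mathcal E$ that is orthonormal for this inner product, and define
$$\varphi(W)=\sum_j\|\mathcal DE_j\|_\star^2,\qquad \gamma=\inf_{W\succ0}\sqrt{\operatorname{tr}(G_1W)\,\varphi(W)} .$$
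The value $\varphi(W)$ does not depend on the basis, and $\varphi(sW)=\varphi(W)/s$.

**Theorem 3.** *Let $m\ge1$, let Assumption 1 hold, and suppose that $\mathcal E\neq\{0\}$. Then $\gamma>0$, and*
$$\liminf_{T\to\infty}\frac{\mathrm{Reg}^\star(T,\rho)}{\sqrt T}\ge\gamma\quad\text{for every small }\rho>0,\qquad \lim_{\rho\to0}\limsup_{T\to\infty}\frac{\mathrm{Reg}^\star(T,\rho)}{\sqrt T}\le2\gamma .$$

Under Assumption 1, Theorems 1 and 3 cover every collection of agreeing rewards. No rate strictly between $\log T$ and $\sqrt T$ occurs.

The difficulty is the lower bound. A direction in $\mathcal E$ preserves agreement only to first order. Higher-order terms might exclude it, especially when many rewards make $F=0$ overdetermined. The next lemma shows that this never happens. Let
$$J_i=\operatorname{diag}(P_i,-G_i),\qquad \mathcal G=\{g:\ g^\top J_ig=J_i\text{ for all }i\},\qquad X_E=\begin{bmatrix}0&E\\G_1^{-1}E^\top P_1&0\end{bmatrix}.$$
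For $g$ near the identity, define $\theta_g$, $K_g$ and an invertible $d\times d$ matrix $S_g$ by
$$g\begin{bmatrix}\theta^\star\\L\end{bmatrix}=\begin{bmatrix}\theta_g\\S_gL(K_g)\end{bmatrix}.$$
For a smooth function $f$, write $\partial_Ef(g)=\frac{d}{ds}f(e^{sX_E}g)\big|_{s=0}$.

**Lemma 2.** *For $g\in\mathcal G$ near the identity, $\theta_g\in\mathcal A$, the common optimal gain is $K_g$, and $G_i(\theta_g)=S_g^\top G_iS_g$. For $E\in\mathcal E$, we have $e^{sX_E}\in\mathcal G$ for all $s$, and $\partial_E\theta_g=ES_gL(K_g)$.*

Each blind direction thus extends to a curve of systems on which all rewards agree exactly. At every point, the direction of this curve is invisible to the optimal policy at that point. We prove the lower bound by placing a prior on $\mathcal G$ and integrating by parts along these curves.

### 5.1. Illustrative Examples

**Example 3 (The value of a shaped reward).** In Example 1, let $\Pi$ be the orthogonal projector onto $\bigcap_{i\geq2}\ker\Phi_i$, with $\Pi=I$ when $m=1$. Take orthonormal bases $(a_k)$ of its range and $(f_l)$ of $\mathbb R^d$. The matrices $a_kf_l^\top W^{-1/2}$ form a $W$-orthonormal basis of $\mathcal E$, so
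$$\varphi(W)=\|\Pi P_1M\Sigma^{1/2}\|^2\operatorname{tr}(G_1^{-1}W^{-1}).$$
We have $\operatorname{tr}(G_1W)\operatorname{tr}(G_1^{-1}W^{-1})\ge d^2$, with equality at $W=G_1^{-1}$. Hence
$$\gamma=d\,\|\Pi P_1M\Sigma^{1/2}\|.$$
Each potential removes the directions in its range from the cost of exploration.

**Example 4 (Rewards without cross terms).** Suppose that $C_i=\operatorname{diag}(Q_i,R_i)$ for all $i$. The lower blocks of (1) give $G_i=R_i+B^\top P_iB$ and $G_iK=-B^\top P_iA$. It follows that $R_iK=-B^\top P_iM$, and so
$$(I+BR_i^{-1}B^\top P_i)\,M=A.\tag{3}$$
The first factor has eigenvalues at least one, so Assumption 1 is equivalent to invertibility of $A$. In that case $G_i^{-1}B^\top P_i=-KA^{-1}$ for all $i$, which means $B\in\mathcal E$. If $B\ne0$, the regret is therefore $\Theta(\sqrt T)$ for any number of such rewards.

They can still help. In Example 1, take a small $\Phi_2$ whose kernel is the range of $B$. If $C_1$ has no cross terms, neither does $C_2$. Let $\sigma_{\min}$ and $\sigma_{\max}$ be the extreme singular values of $P_1M\Sigma^{1/2}$. By Example 3, the second reward reduces $\gamma$ from at least $\sigma_{\min}d\sqrt n$ to at most $\sigma_{\max}d^{3/2}$.

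## 6. Conclusion

We determined when agreeing rewards improve the local minimax rate in linear quadratic control with an invertible closed loop. The answer depends on the blind space, and the gaps alone do not determine it. Under the conditions of Theorem 2, almost every second reward reduces the regret from $\sqrt T$ to $\log T$.

Several questions remain. The constants in our logarithmic bounds are not explicit, and a factor of two separates the bounds in Theorem 3. We have also not treated singular closed loops or nonlinear dynamics. For the latter, conservation laws are again a natural source of agreeing rewards.

## Contents of Appendix

- A. Proofs for Complementary Rewards
- B. Proofs for Arbitrary Agreeing Rewards
- C. Supporting Lemmas

**Conventions.** Since $M$ is stable, it is a strict contraction in some norm $|\cdot|$. By continuity, we can fix $\rho_0>0$, $\kappa<1$ and a compact neighborhood $\mathcal K$ of $K$ with the following properties. Every $\theta\in U_{\rho_0}$ is stabilizable, all $K_i(\theta)$ lie in $\mathcal K$, and
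$$|\theta\Gamma(K')x|\le\kappa|x|\qquad\text{for all }\theta\in U_{\rho_0},\ K'\in\mathcal K,\ x\in\mathbb R^n.\tag{4}$$
All true systems below lie in $U_{\rho_0}$.

A *phase* consists of a deterministic number $N$ of steps with $u_t=K'x_t+\xi_t$. The gain $K'\in\mathcal K$ is determined by the past. The $\xi_t$ are independent $N(0,\Xi)$ vectors, with $0\preceq\Xi\preceq I$ deterministic. A learner is *phased* if it plays only phases.

## A. Proofs for Complementary Rewards

### A.1. Proof of Lemma 1

Evaluate the quadratic forms in (1) at the fixed vector $z=(x,Kx+v)$, and differentiate along $EL$. Since $\theta^\star z=Mx+Bv$ and $ELz=Ev$,
$$2(Mx+Bv)^\top P_iEv+(Mx+Bv)^\top\dot P_i(Mx+Bv)-x^\top\dot P_ix=-2v^\top G_i\dot K_ix+v^\top\dot G_iv .$$
Setting $v=0$ gives $\dot P_i=M^\top\dot P_iM$, so $\dot P_i=0$ by stability. The terms bilinear in $(x,v)$ then give $G_i\dot K_i=-E^\top P_iM$. ∎

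Under Assumption 1, the lemma implies
$$F'(\theta^\star)[EL]=0\iff E\in\mathcal E.\tag{5}$$

### A.2. Proof of Theorem 1 and Corollary 1

**The least-squares problem is well conditioned.** Define
$$\mathcal L_{\bar\theta}\,\delta=\big(\delta\,\Gamma(K_1(\bar\theta)),\ F'(\bar\theta)\delta\big).$$
Suppose that $\mathcal L_{\theta^\star}\delta=0$. The first component forces $\delta=EL$ for some $E$, and (5) then gives $E\in\mathcal E=\{0\}$. So $\mathcal L_{\theta^\star}$ is injective. By continuity, $\|\mathcal L_{\bar\theta}\delta\|\gtrsim\|\delta\|$ uniformly over $\bar\theta$ in a neighborhood of $\theta^\star$.

**Error recursion.** Let $e_k=\|\theta_k-\theta\|$ and $\zeta_k=\|\widehat M_k-\theta\Gamma_k\|$. By Taylor's theorem, the candidate $\delta=\theta-\theta_k$ in step 3 has a residual of norm at most $\zeta_k+\|F(\theta)\|+O(e_k^2)$.

Up to sign, $\mathcal L_{\theta_k}(\delta_k-\delta)$ is the orthogonal projection of this residual onto the range of $\mathcal L_{\theta_k}$. Projection onto $U$ does not increase the distance to $\theta$. Hence
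$$e_{k+1}\le c_1\big(\zeta_k+\sqrt{\varepsilon(\theta)}+e_k^2\big),$$
where $c_1$ does not depend on $\rho_1$ once $\rho_1$ is small.

Choose $\rho_1\le1/(4c_1)$. Since $e_k\le2\rho_1$, we have $c_1e_k^2\le e_k/2$. Lemma 4 gives $\mathbb E\zeta_k^2\lesssim2^{-k}$, and therefore
$$\|e_{k+1}\|_{L^2}\le\tfrac12\|e_k\|_{L^2}+O\big(2^{-k/2}+\sqrt{\varepsilon(\theta)}\big).$$
As $1/2<2^{-1/2}$, unrolling the recursion yields $\mathbb Ee_k^2\lesssim2^{-k}+\varepsilon(\theta)$.

**Regret.** The gain error in epoch $k$ is bounded and satisfies $\|K_1(\theta_k)-K_i(\theta)\|^2\lesssim e_k^2+\varepsilon(\theta)$. By Lemma 3(b), the regret of this epoch is
$$\lesssim2^k\big(\mathbb Ee_k^2+\varepsilon(\theta)\big)+1\lesssim1+2^k\varepsilon(\theta).$$
Summing over the $O(\log T)$ epochs proves the upper bound.

For the converse, the triangle inequality gives $\Delta^1(x,u)+\Delta^i(x,u)\gtrsim\|(K_i(\theta)-K_1(\theta))x\|^2$ for every $u$. Because of the fresh noise $w_{t-1}$, the right side has expectation at least $\|K_i(\theta)-K_1(\theta)\|^2$ at $x=x_t$. Sum over $t$ and $i$. ∎

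**Proof of Corollary 1.** Play the stabilizing gain $K_0$ with $\Xi=I$ for $N=\lceil\log T\rceil$ steps. Form the estimate $\tilde\theta$ of Lemma 5 with $\bar\theta=0$. The proofs of Lemmas 3–5 apply to this phase, using a norm in which $\theta^\star\Gamma(K_0)$ contracts. Thus $\mathbb E\|\tilde\theta-\theta^\star\|^2=O(1/N)$.

Run Algorithm 1 on the ball of radius $N^{-1/4}$ around $\tilde\theta$, reverting to $K_0$ if a step is undefined. With probability $1-O(N^{-1/2})$ this ball contains $\theta^\star$, and for large $T$ it then lies in $U_{\rho_1}$. Conditionally on this event, the probing phase costs $O(N)$ and its last state-action pair has bounded second moment. That moment bound is all the proof of Theorem 1 requires of the initial condition. ∎

### A.3. Proof of Theorem 2

Part 1 is Theorem 3 with $m=1$, where $\mathcal E=\mathbb R^{n\times d}$. We prove part 2.

**Genericity.** On pairs of symmetric matrices, consider the linear map
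$$(P,G)\mapsto C=L^\top GL+\operatorname{diag}(P,0)-\theta^{\star\top}P\theta^\star .$$
It is injective: $\Gamma(K)^\top C\,\Gamma(K)=P-M^\top PM$ determines $P$, and then $C$ determines $G$. By (1), $\mathcal C$ is the image of the open convex cone on which $P,G,C\succ0$.

By (2), complementarity fails exactly when the characteristic polynomials of $G_1^{-1}G_2$ and $P_1^{-1}P_2$ have zero resultant. This resultant is a polynomial in $(P_2,G_2)$ and is nonzero at $(P_1,2G_1)$. Its zero set therefore has measure zero. Since $n\ge2$, the set on which $P_2$ is a multiple of $P_1$ also has measure zero.

Fix a pair outside these two sets. Theorem 1 gives the upper bound, so it remains to prove the lower bound.

**The optimal gain varies on the agreement set.** The map $\theta\mapsto(\theta\Gamma(K),F(\theta))$ acts between spaces of equal dimension $n^2+nd$. Its derivative at $\theta^\star$ is the injective map $\mathcal L_{\theta^\star}$. By the inverse function theorem, $\mathcal A$ is near $\theta^\star$ a smooth manifold, parametrized by $M'=\theta\Gamma(K)$ in a neighborhood of $M$.

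Suppose that the optimal gain equals $K$ on a neighborhood of $\theta^\star$ in $\mathcal A$. Put
$$\bar Q_i=\Gamma(K)^\top C_i\Gamma(K)\succ0,\qquad H_i=[0\ \ I]\,C_i\Gamma(K).$$
Consider a system $[A'\ B']$ in that neighborhood, with closed loop $M'$ and value matrices $P_i'$. Multiply (1) on the right by $\Gamma(K)$, and on the left by $\Gamma(K)^\top$ or $[0\ \ I]$. This gives
$$P_i'=\bar Q_i+M'^\top P_i'M',\qquad H_i=-B'^\top P_i'M'.$$
Eliminating $B'$, we obtain
$$H_1M'^{-1}P_1'^{-1}=H_2M'^{-1}P_2'^{-1}$$
for all $M'$ near $M$.

The Lyapunov equation makes $P_i'$ a rational function of $M'$, so this identity extends to every stable invertible $M'$. Substitute $M'=sY^{-1}$ and let $s\to0$. We get $H_1Y\bar Q_1^{-1}=H_2Y\bar Q_2^{-1}$ for every invertible $Y$, and by continuity for every $Y$.

Now $H_1=-B^\top P_1M\neq0$, so there is a vector $a$ with $H_1a\ne0$. Take $Y=ab^\top$ and multiply on the left by $(H_1a)^\top$. Then $\bar Q_1^{-1}b=\mu\bar Q_2^{-1}b$ for all $b$, where $\mu=\langle H_1a,H_2a\rangle/\|H_1a\|^2$. Hence $\bar Q_2=\mu\bar Q_1$ and $P_2=\mu P_1$, a contradiction.

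Consequently, the optimal gain has nonzero derivative along $\mathcal A$ at points arbitrarily close to $\theta^\star$. A short curve through such a point gives systems $\theta_s\in\mathcal A\cap U_\rho$, $s\in[0,1]$, with
$$\|\theta_s-\theta_{s'}\|\lesssim|s-s'|\lesssim\|K_1(\theta_s)-K_1(\theta_{s'})\|.$$
For the rest of this proof, constants may depend on the curve.

**Summing over time scales.** We may assume that the learner has regret at most $\sqrt T$ at every $\theta_s$. Let $N\in[\sqrt T,T/2]$ be a power of two, and let $f_N(s)$ be the regret at $\theta_s$ during steps $N+1,\dots,2N$.

Lemma 3(a) gives $\mathbb E_{\theta_s}\sum_{t\le2N}\|z_t\|^2\lesssim N$. For $h=c/\sqrt N$ with $c$ small, Lemma 6 therefore applies to $\theta_s$ and $\theta_{s+h}$. It yields
$$f_N(s)+f_N(s+h)\gtrsim Nh^2\gtrsim1\qquad(0\le s\le1/2).$$
Thus $\int_0^1f_N(s)\,ds\gtrsim1$. There are $\Omega(\log T)$ such values of $N$, and their time intervals are disjoint. Hence $\int_0^1\mathrm{Reg}^1_{\theta_s}(T)\,ds\gtrsim\log T$. ∎

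### A.4. Proof of Proposition 1

Let $N=\lfloor T/2\rfloor$ and $R=1+\mathrm{Reg}^1_{\theta^\star}(T)$. The claim is immediate if $R>2N$, so assume $R\le2N$. Fix $E\ne0$, and take $\theta'=\theta^\star+sEL$ with $s=c'/\sqrt R$.

For small $c'$, we have $\theta'\in U_\rho$, and Lemma 1 gives $\|K_1(\theta')-K\|\gtrsim s$. Also,
$$\mathbb E_{\theta^\star}\sum_{t\le2N}\|(\theta'-\theta^\star)z_t\|^2=s^2\,\mathbb E_{\theta^\star}\sum_{t\le2N}\|E(u_t-Kx_t)\|^2\lesssim s^2R=c'^2.$$
By Lemma 6, the regrets at $\theta^\star$ and $\theta'$ sum to $\gtrsim Ns^2=c'^2N/R$. ∎

## B. Proofs for Arbitrary Agreeing Rewards

### B.1. Proof of Lemma 2

Let $\Theta$ be the matrix that stacks $\theta^\star$ on top of $L$. Equation (1) says that $\Theta^\top J_i\Theta=\operatorname{diag}(P_i,0)-C_i$. For $g\in\mathcal G$, the left side is unchanged when $\Theta$ is replaced by $g\Theta$. Therefore
$$C_i+\theta_g^\top P_i\theta_g-\operatorname{diag}(P_i,0)=L(K_g)^\top S_g^\top G_iS_gL(K_g).$$
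Near the identity, $K_g$ stabilizes $\theta_g$. Uniqueness in (1) proves the first claim.

For $E\in\mathcal E$, the lower left block of $X_E$ equals $G_i^{-1}E^\top P_i$ for every $i$. Hence
$$J_iX_E=\begin{bmatrix}0&P_iE\\-E^\top P_i&0\end{bmatrix}$$
is skew-symmetric, and $e^{sX_E^\top}J_ie^{sX_E}$ is constant in $s$. Finally, $\partial_E\theta_g$ is the upper block of $X_Eg\Theta$, which is $ES_gL(K_g)$. ∎

### B.2. Proof of Theorem 3

**Positivity of $\gamma$.** The map $\mathcal D$ is injective by Assumption 1. Fix a nonzero $E\in\mathcal E$. For every $W\succ0$,
$$\varphi(W)\ge\frac{\|\mathcal DE\|_\star^2}{\langle E,E\rangle_W},\qquad \langle E,E\rangle_W\le\|EG_1^{-1/2}\|_{\rm op}^2\operatorname{tr}(G_1W).$$
Hence $\gamma\ge\|\mathcal DE\|_\star/\|EG_1^{-1/2}\|_{\rm op}>0$.

**Lower bound: the prior.** Fix $\eta\in(0,1/3)$. Let $\Sigma_g$ be the stationary state covariance of $\theta_g$ under $K_g$. By Lemmas 1 and 2, $\partial_EK_g=\mathcal DE$ at $g=I$. This derivative is linear in $E$ and continuous in $g$. We can therefore choose a neighborhood of the identity in $\mathcal G$ on which Lemma 2 holds, $\theta_g\in U_\rho$, and, for all $E\in\mathcal E$,
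$$G_1\preceq(1+\eta)S_g^\top G_1S_g,\qquad \|\partial_EK_g-\mathcal DE\|_\star\le\eta\|\mathcal DE\|_\star,\qquad (1-\tfrac\eta2)\Sigma\preceq\Sigma_g\preceq(1+\tfrac\eta2)\Sigma .\tag{6}$$

Since $\mathcal G$ is a closed matrix group, it has a left Haar measure $dg$. Left invariance implies $\int\partial_Ef\,dg=0$ for smooth, compactly supported $f$.

Draw $g$ from a density $p=q^2$, where $q$ is smooth with compact support in the chosen neighborhood. Then
$$\mathbb E(\partial_E\log p)^2\le4\int(\partial_Eq)^2dg\le c_0\|E\|^2,$$
with $c_0$ independent of $T$. Expectations in the lower bound include the draw of $g$.

Fix a learner, and put
$$v_t=u_t-K_gx_t,\qquad V=\mathbb E\sum_{t=1}^TS_gv_tv_t^\top S_g^\top,\qquad W=V+c_0I.$$
By Lemma 2, the Bayes regret is $\bar R=\operatorname{tr}(G_1V)$. We may assume $\bar R\le\gamma\sqrt T$, since otherwise there is nothing to prove.

**Information.** The joint density of $g$ and the trajectory is proportional to
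$$f=p(g)\exp\Big(-\tfrac12\sum_{t=0}^T\|x_{t+1}-\theta_gz_t\|^2\Big).$$
The reference measure on trajectories contains the learner's action kernels and does not depend on $g$. By Lemma 2, the score is
$$\ell_E=\partial_E\log f=\partial_E\log p+\sum_{t=1}^Tw_t^\top ES_gv_t .$$
Given $g$, the sum is a martingale. Therefore
$$\mathbb E\ell_E^2\le c_0\|E\|^2+\operatorname{tr}(EVE^\top)=\langle E,E\rangle_W .$$

Take a $W$-orthonormal basis $(E_j)$ of $\mathcal E$, and set $Y_j=\mathcal DE_j$ and $Y=\sum_j\ell_{E_j}Y_j$. Since $\ell_E$ is linear in $E$, the matrix $(\mathbb E\,\ell_{E_j}\ell_{E_k})_{j,k}$ is at most the identity. Thus
$$\mathbb E\|Y\|_\star^2\le\varphi(W).\tag{7}$$

**Truncation.** Let $\chi_t$ be the indicator of $\sum_{s\le t}x_sx_s^\top\preceq(1+\eta)T\Sigma$. It depends only on the trajectory and is nonincreasing in $t$. So the matrix $\tilde\Sigma=T^{-1}\sum_t\chi_tx_tx_t^\top$ always satisfies $\tilde\Sigma\preceq(1+\eta)\Sigma$.

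Let $x_t^\circ$ be the trajectory of $\theta_g$ under $K_g$, driven by the same noise. By the ergodic theorem, $T^{-1}\sum_tx_t^\circ x_t^{\circ\top}-\Sigma_g\to0$ in probability. The difference $x_t-x_t^\circ$ follows the stable closed loop with action input $v_t$. By (4), $\mathbb E\sum_t\|x_t-x_t^\circ\|^2\lesssim\bar R\lesssim\sqrt T$. The Cauchy–Schwarz inequality then gives
$$\mathbb E\Big\|T^{-1}\sum_t\big(x_tx_t^\top-x_t^\circ x_t^{\circ\top}\big)\Big\|\lesssim T^{-1/4}.$$

Now let $T$ exceed a threshold that does not depend on the learner. With probability at least $1-\eta$, the matrix $T^{-1}\sum_tx_tx_t^\top$ lies between $(1-\eta)\Sigma$ and $(1+\eta)\Sigma$. On this event all $\chi_t$ equal one. Hence
$$\mathbb E\tilde\Sigma\succeq(1-\eta)^2\Sigma.\tag{8}$$

**Integration by parts.** For a fixed trajectory, apply $\int\partial_{E_j}(\cdot)\,dg=0$ to
$$f\cdot\chi_t\,(Y_jx_t)^\top G_1(u_t-K_gx_t).$$
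Then integrate over trajectories and sum over $j$ and $t$. Fubini's theorem applies because $\chi_tx_t$ is bounded and $v_t$ and $\ell_{E_j}$ are square integrable. We obtain
$$\mathbb E\sum_t\chi_t(Yx_t)^\top G_1v_t=T\sum_j\mathbb E\operatorname{tr}\big(G_1(\partial_{E_j}K_g)\tilde\Sigma Y_j^\top\big).$$

On the right, write $\partial_{E_j}K_g=Y_j+(\partial_{E_j}K_g-Y_j)$. By (6) and (8), the right side is at least
$$\big[(1-\eta)^2-\eta(1+\eta)\big]T\varphi(W)=(1-3\eta)T\varphi(W).$$
By Cauchy–Schwarz, (6) and (7), the left side is at most
$$\Big(\mathbb E\sum_tv_t^\top G_1v_t\Big)^{1/2}\Big(T\,\mathbb E\operatorname{tr}(G_1Y\tilde\Sigma Y^\top)\Big)^{1/2}\le(1+\eta)\sqrt{\bar R\,T\varphi(W)} .$$
So $\bar R\ge\big(\frac{1-3\eta}{1+\eta}\big)^2T\varphi(W)$. Multiplying by $\operatorname{tr}(G_1W)=\bar R+c_0\operatorname{tr}G_1$ yields
$$\bar R\,(\bar R+c_0\operatorname{tr}G_1)\ge\Big(\frac{1-3\eta}{1+\eta}\Big)^2\gamma^2T .$$
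The prior is supported on systems in $\mathcal A\cap U_\rho$. Letting $T\to\infty$ and then $\eta\to0$ proves the lower bound.

**Upper bound: combining the gains.** Fix any $W\succ0$; constants may now depend on $W$. Let $\Pi_W$ be the $W$-orthogonal projection onto $\mathcal E$. By (5), the map $\mathcal D(I-\Pi_W)$ vanishes on the kernel of $E\mapsto F'(\theta^\star)[EL]$. So there is a linear map $\Lambda$ with
$$\Lambda F'(\theta^\star)[EL]=\mathcal D(I-\Pi_W)E\qquad\text{for all }E\in\mathbb R^{n\times d}.$$
Define $\Psi=K_1-\Lambda F$. Then
$$\Psi=K_1\text{ on }\mathcal A,\qquad \Psi'(\theta^\star)[EL]=\mathcal D\Pi_WE.\tag{9}$$

Take $\rho\le\rho_0/2$ so small that $\Psi(U_{2\rho})\subseteq\mathcal K$. Let $\bar\Psi$ be $\Psi$ composed with the projection onto $U_{2\rho}$. This map is Lipschitz. For $\theta\in U_\rho$ and every $\delta$,
$$\|\bar\Psi(\theta+\delta)-\Psi(\theta)-\Psi'(\theta)\delta\|\lesssim\|\delta\|^2/\rho.\tag{10}$$
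For $\|\delta\|\le\rho$ this is Taylor's theorem, and otherwise it follows from the Lipschitz bound.

**The learner.** It uses three phases. All bounds below are uniform over $\theta\in\mathcal A\cap U_\rho$.

*Phase 1.* Play $K$ with $\Xi=I$ for $\lceil T^{1/3}\rceil$ steps. Form the estimate of Lemma 5 with preliminary value $\theta^\star$, and project it onto $U_\rho$ to obtain $\bar\theta$. The regret is $O(T^{1/3})$, and $\mathbb E\|\bar\theta-\theta\|^2\lesssim T^{-1/3}$.

*Phase 2.* Play $K'=K_1(\bar\theta)$ for $N=\lceil T^{3/4}\rceil$ steps with $\Xi=\sqrt T\,W/N$, which is at most $I$ for large $T$. By Lemma 3(b), the regret is at most
$$\sqrt T\operatorname{tr}(G_1(\theta)W)+O(T^{5/12}).$$
Let $\tilde\theta$ and $Z$ be as in Lemma 5 for this phase, where $\tau=\sqrt T$. Since $Z$ is independent of $K'$, we have $\mathbb E\|Z(L(K')-L(K_1(\theta)))\|^2\lesssim T^{-5/6}$. The lemma therefore gives
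$$\tilde\theta-\theta=Z\,L(K_1(\theta))+\delta',\qquad\mathbb E\|\delta'\|^2\lesssim T^{-3/4},\qquad\mathbb E\|Z\|^4\lesssim T^{-1}.$$
Its covariance formula gives $\mathbb E\|\mathcal D\Pi_WZ\|_\star^2=\varphi(W)/\sqrt T$.

*Phase 3.* Play $\widehat K=\bar\Psi(\tilde\theta)$ without noise until time $T$. To bound its error, remove $\delta'$ by the Lipschitz property and linearize by (10). Then replace $\Psi'(\theta)[ZL(K_1(\theta))]$ by its value (9) at $\theta^\star$, at a cost of $O(\rho)\|Z\|$. For fixed $\rho$, this yields
$$\mathbb E\|\widehat K-K_1(\theta)\|_\star^2\le\frac{\varphi(W)+O(\rho)+o(1)}{\sqrt T}.$$
The matrix $G_1(\theta)$ and the stationary covariance under $\widehat K$ are within $O(\rho)$ of $G_1$ and $\Sigma$. By Lemma 3(b), the regret of this phase is at most $\sqrt T\,(\varphi(W)+O(\rho)+o(1))$.

Adding the three phases,
$$\lim_{\rho\to0}\limsup_{T\to\infty}\frac{\mathrm{Reg}^\star(T,\rho)}{\sqrt T}\le\operatorname{tr}(G_1W)+\varphi(W).$$
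Optimizing the scale of $W$ turns the right side into $2\sqrt{\operatorname{tr}(G_1W)\varphi(W)}$. Taking the infimum over $W$ completes the proof. ∎

## C. Supporting Lemmas

**Lemma 3 (States).** *Let $\theta\in U_{\rho_0}$.*

*(a) Every learner satisfies $\mathbb E\sum_{t\le N}\|z_t\|^2\lesssim N+\mathrm{Reg}^1_\theta(N)$.*

*(b) A phased learner satisfies $\sup_t\mathbb E\|z_t\|^2\lesssim1$. Conditionally on the past, a phase of length $N$ that starts at $x$ satisfies $\mathbb E\sum\|x_t\|^2\lesssim N+\|x\|^2$. If $\Xi=0$, it also satisfies $\mathbb E\sum x_tx_t^\top\preceq N\Sigma'+O(\|x\|^2)I$, where $\Sigma'$ is the stationary covariance under its gain.*

*(c) For every learner and every set $\mathcal I$ of $N$ consecutive times,*
$$\mathbb P\Big(\sum_{t\in\mathcal I}x_tx_t^\top\not\succeq\tfrac N2I\Big)\lesssim N^{-2}\Big(N+\mathbb E\sum_{t\in\mathcal I}\|z_{t-1}\|^2\Big).$$

*Proof.* Let $B_\theta$ be the input block of $\theta$.

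(a) With $v_t=u_t-K_1(\theta)x_t$, the dynamics are $x_{t+1}=\theta\Gamma(K_1(\theta))x_t+B_\theta v_t+w_t$. By (4) and Young's convolution inequality, $\sum\|x_t\|^2\lesssim\sum(\|v_t\|^2+\|w_{t-1}\|^2)$. Also $\|z_t\|\lesssim\|x_t\|+\|v_t\|$ and $\|v_t\|^2\lesssim\Delta^1(x_t,u_t)$. Take expectations.

(b) By (4), $|x_{t+1}|\le\kappa|x_t|+|B_\theta\xi_t+w_t|$, which gives the uniform moment bound. After $j$ steps of a phase, the conditional mean of the state has norm $\lesssim\kappa^j\|x\|$. Its conditional covariance is bounded, and is at most $\Sigma'$ when $\Xi=0$. Sum over $j$.

(c) Write $x_t=y_t+w_{t-1}$ with $y_t=\theta z_{t-1}$. Then $x_tx_t^\top\succeq I+D_t$, where
$$D_t=y_tw_{t-1}^\top+w_{t-1}y_t^\top+w_{t-1}w_{t-1}^\top-I.$$
The $D_t$ are martingale differences with $\mathbb E\|D_t\|^2\lesssim1+\mathbb E\|z_{t-1}\|^2$. The event in question implies $\|\sum D_t\|>N/2$, so Chebyshev's inequality finishes the proof. ∎

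**Lemma 4 (Closed-loop estimation).** *Consider a phase of a phased learner, with length $N$ and gain $K'$. The estimate $\widehat M$ from step 2 of Algorithm 1 satisfies $\mathbb E\|\widehat M-\theta\Gamma(K')\|^2\lesssim1/N$.*

*Proof.* When $\sum x_tx_t^\top\succeq\frac N2I$, the error is at most $\frac2N\|\sum(B_\theta\xi_t+w_t)x_t^\top\|$. The sum is a martingale whose second moment is $O(N)$ by Lemma 3(b). In the remaining case the error is bounded, and this case has probability $O(1/N)$ by Lemma 3(c). ∎

**Lemma 5 (Estimation with probing).** *Consider a phase of a phased learner with length $N$, gain $K'$ and $\Xi=\tau W/N$, where $W\succ0$ is fixed and $\tau\ge1$. Let $\bar\theta=[\bar A\ \bar B]$ be a bounded preliminary value determined before the phase. Define*
$$\widehat B=\bar B+\frac1N\sum(x_{t+1}-\bar\theta z_t)\xi_t^\top\Xi^{-1},\qquad\tilde\theta=[\widehat M\ \ 0]+\widehat BL(K'),\qquad Z=\frac1N\sum w_t\xi_t^\top\Xi^{-1}.$$
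*Then, with constants depending on $W$,*
$$\mathbb E\|\tilde\theta-\theta-ZL(K')\|^2\lesssim\frac1N+\frac{\mathbb E\|\bar\theta-\theta\|^2}{\tau},\qquad\mathbb E\|Z\|^4\lesssim\tau^{-2}.$$
*Moreover, $\mathbb E\langle Z,E\rangle_W\langle Z,E'\rangle_W=\langle E,E'\rangle_W/\tau$ for all $E,E'$.*

*Proof.* We have $\theta=[\theta\Gamma(K')\ \ 0]+B_\theta L(K')$. Lemma 4 controls the error in the first summand. For the second, substituting the dynamics gives
$$\widehat B-B_\theta-Z=(B_\theta-\bar B)\Big(\frac1N\sum\xi_t\xi_t^\top\Xi^{-1}-I\Big)+(\theta-\bar\theta)\Gamma(K')\,\frac1N\sum x_t\xi_t^\top\Xi^{-1}.$$
The first term has second moment $O(1/N)$. The second is a martingale sum. By Lemma 3(b), its conditional second moment is
$$\lesssim\|\theta-\bar\theta\|^2\,\frac{N+\|x\|^2}{N\tau},$$
where $x$ is the initial state of the phase. Taking expectations proves the first claim.

The matrix $Z$ is an average of $N$ independent centered matrices, each with fourth moment $O((N/\tau)^2)$. This gives the second claim. The last follows from $\langle Z,E\rangle_W=\tau^{-1}\sum w_t^\top E\xi_t$. ∎

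**Lemma 6 (Two systems).** *Let $\theta,\theta'\in U_{\rho_0}$, and let $N$ exceed a constant. Suppose that a learner satisfies*
$$\mathrm{Reg}^1_\theta(2N)\le2N,\qquad\mathbb E_\theta\sum_{t\le2N}\|(\theta-\theta')z_t\|^2\le\tfrac14 .$$
*Then its regrets under reward 1 at $\theta$ and $\theta'$ during steps $N+1,\dots,2N$ sum to $\gtrsim N\|K_1(\theta)-K_1(\theta')\|^2$.*

*Proof.* By the chain rule, the Kullback–Leibler divergence between the two laws of the first $2N$ steps is at most $1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$.

Let $\mathcal B$ be the event $\sum_{t=N+1}^{2N}x_tx_t^\top\succeq\frac N2I$. Lemma 3(a) and (c) give $\mathbb P_\theta(\mathcal B)\ge3/4$ for large $N$. Hence $\int_{\mathcal B}\min(d\mathbb P_\theta,d\mathbb P_{\theta'})\ge1/2$.

At any $(x,u)$, the gaps under the two systems sum to $\gtrsim\|(K_1(\theta)-K_1(\theta'))x\|^2$. On $\mathcal B$, their total over the interval is therefore $\gtrsim N\|K_1(\theta)-K_1(\theta')\|^2$. Integrating against $\min(d\mathbb P_\theta,d\mathbb P_{\theta'})$ proves the claim. ∎
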